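\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}

\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pb}{p(\text{benefit})}
\newcommand{\ph}{p(\text{harm})}

\begin{document}

\title[]{Bounding the Probabilities of Benefit and Harm Under Familial Confounding Through Sibling Pairs and a Proxy of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probabilities of benefit and harm for a binary exposure and outcome, when the confounder is seen only through a nondifferential proxy. Proxy methods usually assume that the proxy is rich enough for the confounder, e.g. that the confounder is binary or that the proxy is complete. We drop this assumption. Instead, we assume that the data come in pairs of siblings who obey the same mechanisms, are independent given their confounders, and have latent risks with correlation at least some $\rho>0$. We first give explicit bounds that hold for a confounder of any dimension. We then prove that, if completeness and positivity happen to hold, the data alone establish the bounds that measuring the confounder would give, however small $\rho$ is. For a proxy with $d$ levels, the same is generically true up to $3d-3$ confounder levels. From $3d-1$ levels on, the counterfactual risks are generically unidentified if all combinations of the siblings' levels occur. Finally, given $\rho$, we construct confidence intervals that are valid in finite samples over the whole model. For a counterfactual risk under positivity and a categorical complete proxy, their length with $N$ pairs is $O_p(N^{-1/2})$ if $\rho=1$ and $O_p(N^{-1/4})$ otherwise. The latter rate cannot be improved in general.
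\end{abstract}

\maketitle

\begin{figure}[t]
\centering
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (X) {$X$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.7) (U) {$U$};
\node at (1,.55) (V) {$V$};
\node at (4,0) (X2) {$\tilde X$};
\node at (6,0) (Y2) {$\tilde Y$};
\node at (5,1.7) (U2) {$\tilde U$};
\node at (5,.55) (V2) {$\tilde V$};
\path[->] (X) edge (Y) (U) edge (X) (U) edge (Y) (U) edge (V);
\path[->] (X2) edge (Y2) (U2) edge (X2) (U2) edge (Y2) (U2) edge (V2);
\path[<->,dashed] (U) edge[bend left=15] (U2);
\end{tikzpicture}
\caption{Two siblings. Neither $U$ nor $\tilde U$ is observed.}\label{fig:dag}
\end{figure}

\section{Introduction}\label{sec:intro}

The left half of Figure \ref{fig:dag} shows an exposure $X\in\{x,x'\}$, an outcome $Y\in\{y,y'\}$, an unmeasured confounder $U$, and a measured proxy $V$ of it. The proxy is nondifferential, i.e. independent of $(X,Y)$ given $U$. We write $Y_x$ and $Y_{x'}$ for the counterfactual outcomes, $y_x$ for the event $Y_x=y$, and so on. If $x$ is a treatment and $y$ is recovery, then
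\[
\pb=p(y_x,y'_{x'}) \quad\text{and}\quad \ph=p(y'_x,y_{x'})
\]
are the fractions of the population that the treatment helps and hurts. Their difference is the average treatment effect $\text{ATE}=p(y_x)-p(y_{x'})$. Exchanging $x$ and $x'$ turns each statement below about benefit into one about harm.

The distribution of $(X,Y)$ implies only that \cite{TianPearl}
\begin{equation}\label{eq:obs}
0\le \pb\le p(x,y)+p(x',y').
\end{equation}
Let $r_x(u)=p(y_x|u)$ and $r_{x'}(u)=p(y_{x'}|u)$. An analyst who could measure $U$ would learn these risks, provided that positivity holds, i.e. $0<p(x|U)<1$ almost surely. She would then have the sharp bounds \cite{KurokiCai}
\begin{equation}\label{eq:oracle}
E[\max\{0,r_x(U)-r_{x'}(U)\}]\le \pb\le E[\min\{r_x(U),1-r_{x'}(U)\}].
\end{equation}
We call them the \emph{oracle bounds}.

Pe\~na \cite{Pena} shows that a binary proxy can tighten Equation \ref{eq:obs}, under sign conditions that can be checked in the data. However, he assumes that $U$ is binary, and this cannot be checked. Some restriction of the kind is unavoidable for unrelated individuals. If $U$ is arbitrary, then we can fill in each individual's missing counterfactual outcome as we please and declare $U=(X,V,Y_x,Y_{x'})$. This reproduces the data and attains any value in Equation \ref{eq:obs}, however many proxies $V$ consists of. For the same reason, methods with two proxies assume that these capture all the variation in $U$ \cite{KurokiPearl,Miao}. In this paper, we show that a sibling lets the data decide whether the proxy is good enough, and bound the error when it is not.

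Specifically, we observe the distribution of $(X,Y,V,\tilde X,\tilde Y,\tilde V)$, where a tilde marks the sibling. By a \emph{model}, we mean the following.
\begin{itemize}
\item The pair $(U,\tilde U)$ is exchangeable, and the space where $U$ takes values is arbitrary.
\item Given $(U,\tilde U)$, the siblings are independent, and the same mechanism generates each of them from their own confounder.
\item In that mechanism, $X$, $V$ and $(Y_x,Y_{x'})$ are mutually independent given $U$, and $Y=Y_X$.
\end{itemize}
The proxy may be categorical or a real vector. Positivity is not part of the definition. A quantity is \emph{identified} in a class of models if it has the same value in all the models in the class that generate the observed distribution.

For a bounded function $g$ of $(X,Y,V)$, we call $\bar g(u)=E[g(X,Y,V)|u]$ a \emph{latent risk}. An example is the propensity $p(x|u)$. Let $\M_\rho$ with $0<\rho\le1$ be the class of models in which
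\begin{equation}\label{eq:rho}
\operatorname{Cov}(\bar g(U),\bar g(\tilde U))\ge\rho \operatorname{Var}(\bar g(U)) \quad\text{for every latent risk } \bar g.
\end{equation}
Let $\M_+$ be the union of these classes. Membership in $\M_+$ is what we mean by familial confounding. The classical sibling design, where $U=\tilde U$, has $\rho=1$. Siblings who share their confounder with probability $\rho$, and otherwise draw it independently, satisfy Equation \ref{eq:rho} too. If $V$ is categorical, then the latent risks form a space of finite dimension, and $\M_+$ only requires each nonconstant one to be positively correlated between siblings. This holds, for instance, when $(U,\tilde U)$ is bivariate normal with positive correlation. Nothing requires $V$ to carry any information about $U$.

Our results rest on the observable quantity
\[
Q(g)=E[g(X,Y,V)\,g(\tilde X,\tilde Y,\tilde V)]=E[\bar g(U)\bar g(\tilde U)].
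\]
By the Cauchy--Schwarz inequality and Equation \ref{eq:rho}, every model in $\M_\rho$ satisfies
\begin{equation}\label{eq:key}
Q(g)\le E[\bar g(U)^2]\le Q(g)/\rho .
\end{equation}
Conversely, the second inequality for centered $g$ is Equation \ref{eq:rho}. So, the data measure how badly an equation $E[g|U]=0$ fails \emph{within the strata of the unmeasured confounder}.

Section \ref{sec:SA} uses this to derive explicit bounds, with $\rho$ as a sensitivity parameter. Section \ref{sec:oracle} contains the main results. These say when the data deliver the oracle bounds whatever $\rho$ is, and what can be guaranteed in finite samples. Both sections include an example. Section \ref{sec:discussion} compares our work with the literature and states its limitations. The longer proofs are in the appendices.

\section{Sensitivity Analysis of $\pb$ and $\ph$ Via Siblings}\label{sec:SA}

\subsection{Bounds of the Counterfactual Risks}

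Let $\one_x$ and $\one_{x,y}$ be the indicators of $X=x$ and of $(X,Y)=(x,y)$, and let $\tilde\one_x$ be that of $\tilde X=x$. The letter $h$ always denotes a bounded function of the proxy. Weighting the exposed by $h(V)$ removes the confounding if $p(x|U)\bar h(U)=1$. The observable measure of the failure of this equation is $Q(1-\one_xh)$. Define
\[
\eta_x=\inf_h Q(1-\one_xh),\qquad
K_y=\sup_h E\big[\one_{x,y}h(V)\,\{2-\tilde\one_xh(\tilde V)\}\big],
\]
and define $K_{y'}$ in the same way. Let $m_x\le r_x(U)\le M_x$. These are the sensitivity parameters in \cite{Pena}, and the choice $m_x=0$ and $M_x=1$ is always allowed.

\begin{theorem}\label{thm:risk}
Consider a model in $\M_\rho$.
\begin{itemize}
\item[(a)] If $E[\one_xh(V)]=1$, then
\[
\big|p(y_x)-E[\one_{x,y}h(V)]\big|\le\frac{M_x-m_x}{2}\sqrt{Q(1-\one_xh)/\rho}.
\]
\item[(b)] If $\rho=1$, then $K_y\le p(y_x)\le1-K_{y'}$, and this interval has length at most $\eta_x$.
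\item[(c)] Let $\rho=1$, and let $V$ have at most three levels. Suppose that we record only the two exposures, the proxy of each exposed sibling, and the outcome of the first sibling if exposed. Then, every value in the interval in (b) is attained by a model in $\M_1$ with the same distribution of the recorded data.
\end{itemize}
\end{theorem}

\begin{proof}
Let $f(u)=1-p(x|u)\bar h(u)$. As the proxy is nondifferential, $f$ is the latent risk of $1-\one_xh$, and $r_x(1-f)$ is the latent risk of $\one_{x,y}h$. Hence,
\begin{equation}\label{eq:bias}
p(y_x)-E[\one_{x,y}h(V)]=E[r_x(U)f(U)].
\end{equation}
In (a), $f$ has mean zero, so the right-hand side is a covariance. The standard deviation of $r_x(U)$ is at most $(M_x-m_x)/2$, and that of $f(U)$ is bounded by Equation \ref{eq:key}.

If $\rho=1$, then $E[(f(U)-f(\tilde U))^2]=0$ by Equation \ref{eq:key}. Therefore,
\begin{align}
E\big[\one_{x,y}h(V)\{2-\tilde\one_xh(\tilde V)\}\big]&=E[r_x(1-f)(1+f)]\nonumber\\
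&=p(y_x)-E[r_xf^2].\label{eq:square}
\end{align}
This gives $K_y\le p(y_x)$. The same argument with $1-r_x$ gives $K_{y'}\le1-p(y_x)$. Adding the two identities shows that $K_y+K_{y'}\ge1-E[f^2]=1-Q(1-\one_xh)$ for every $h$, which completes (b). Part (c) is proven in Appendix \ref{app:sharp}.
\end{proof}

For a categorical proxy, the choice $h(v)=1/p(x|v)$ in (a) puts an error bar on the partially adjusted risk $\sum_vp(y|x,v)p(v)$. Moreover, the bounds in (b) have the closed form
\[
K_y=b^\top G^+b,\qquad b_v=p(x,y,v),\qquad G_{v\tilde v}=p(x,y,v,\tilde X=x,\tilde V=\tilde v),
\]
where $G^+$ is the pseudoinverse. Bounds of $p(y_x)$ and $p(y_{x'})$ carry over to $\pb$, because Equation \ref{eq:oracle} implies that
\begin{equation}\label{eq:frechet}
\max\{0,p(y_x)-p(y_{x'})\}\le\pb\le\min\{p(y_x),1-p(y_{x'})\}.
\end{equation}

\subsection{Bounds From a Working Model}

Equation \ref{eq:frechet} ignores that the effect may vary with $U$. To exploit this variation, the analyst may fit a working model with a few latent classes, and evaluate Equation \ref{eq:oracle} in it. The next theorem bounds her error without assuming that the classes exist.

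Let $Z=(X,Y)$, let $\one_z$ be the indicator of $Z=z$, and let $F(u)$ be the vector with the four entries $F_z(u)=p(z|u)$. A working model consists of distributions $f_1,\dots,f_k$ of $Z$ with $0<f_j(x)<1$, and functions $h_1,\dots,h_k$ that add up to one. Ideally, $f_j$ is the distribution of $Z$ in class $j$, and $\bar h_j$ is the indicator of the class. The observable misfit of class $j$ is
\[
R_j=\sum_zQ\big((\one_z-f_j(z))h_j\big).
\]

\begin{theorem}\label{thm:working}
Let $\psi$ be a function on $[0,1]^2$ that is 1-Lipschitz in each argument, e.g. either of the two functions averaged in Equation \ref{eq:oracle}. For every working model and every model in $\M_\rho$,
\[
\Big|E[\psi(r_x,r_{x'})]-\sum_jE[h_j(V)]\,\psi\big(f_j(y|x),f_j(y|x')\big)\Big|
\le\sum_j\frac{\sqrt{R_j/\rho}}{f_j(x)f_j(x')}.
\]
\end{theorem}

\begin{proof}
Since $r_xF_{x,y'}=(1-r_x)F_{x,y}$, we have that
\[
f_j(x)\{r_x-f_j(y|x)\}=r_x\{f_j(x,y')-F_{x,y'}\}-(1-r_x)\{f_j(x,y)-F_{x,y}\}.
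\]
Thus, $|r_x-f_j(y|x)|\le\|F-f_j\|/f_j(x)$ in the Euclidean norm, and likewise for $x'$. Let $\psi_j=\psi(f_j(y|x),f_j(y|x'))$. As $\sum_j\bar h_j=1$, the error to be bounded is
\[
\Big|\sum_jE\big[\{\psi(r_x,r_{x'})-\psi_j\}\bar h_j\big]\Big|
\le\sum_j\frac{E[\|F-f_j\|\,|\bar h_j|]}{f_j(x)f_j(x')}.
\]
The latent risk of $(\one_z-f_j(z))h_j$ is $(F_z-f_j(z))\bar h_j$. So, Equation \ref{eq:key} gives $E[\|F-f_j\|^2\bar h_j^2]\le R_j/\rho$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

In particular, the oracle bounds of the working model become valid bounds of $\pb$ once they are widened by the right-hand side above.

\subsection{Example}

Let $U=\tilde U$ be uniform on $[0,1]$, let $V\in\{v,v'\}$, and let
\begin{align*}
p(x|u)&=0.25+0.5u, & r_x(u)&=0.4+0.2u,\\
p(v|u)&=0.3+0.5u, & r_{x'}(u)&=0.1+0.2u.
\end{align*}
The confounder is continuous, so the binary proxy cannot be complete for it. Equation \ref{eq:obs} gives $\pb\in[0,0.67]$, whereas the oracle bounds give $[0.3,0.5]$.

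The propensity $e=p(x|U)$ is uniform on $[0.25,0.75]$. As $h$ varies, $1-e\bar h$ ranges over the quadratic polynomials in $e$ that equal one at zero. Expanding these in the Legendre polynomials $L_j$ shows that
\[
\eta_x=\Big[\sum_{j=0}^2(2j+1)L_j(-2)^2\Big]^{-1}=\frac{4}{657}\approx0.006,
\]
and $\eta_{x'}$ is the same by symmetry. By Equation \ref{eq:square}, the intervals in Theorem \ref{thm:risk}(b) for $p(y_x)$ and $p(y_{x'})$ lie within $[0.496,0.504]$ and $[0.198,0.206]$. Then, Equation \ref{eq:frechet} gives $\pb\in[0.29,0.504]$, which is almost the oracle's answer.

For comparison, neither sibling is exposed in 27\% of the pairs, and discarding the proxy would raise $\eta_x$ to $1/13$. Suppose instead that only half of the pairs share $U$, while the others draw it independently. With $\rho=1/2$, $m_x=0$, $M_x=1$ and the best $h$, Theorem \ref{thm:risk}(a) still determines $p(y_x)$ to within $1/\sqrt{653}\approx0.04$.

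\section{Reaching the Oracle Bounds of $\pb$ and $\ph$}\label{sec:oracle}

In Sections \ref{sec:arbitrary}--\ref{sec:example}, the analyst need not specify $\rho$. Assuming that the model is in $\M_+$ is enough.

\subsection{Arbitrary Proxies}\label{sec:arbitrary}

The proxy is called \emph{complete} if $E[f(U)|V]=0$ implies $f(U)=0$ for every square integrable $f$. Equivalently, the functions $\bar h$ are dense in $L^2(U)$. This is a statement about an unmeasured variable. We replace it with the condition that
\begin{equation}\label{eq:flat}
\inf_{h^*}Q(\one_zh-h^*)=0\quad\text{for every $z$ and $h$,}
\end{equation}
where $h^*$ is also a bounded function of the proxy. This condition involves the observed distribution only.

\begin{theorem}\label{thm:main}
Let the data be generated by a model in $\M_+$.
\begin{itemize}
\item[(a)] If the proxy is complete in this model, then Equation \ref{eq:flat} holds.
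\item[(b)] If Equation \ref{eq:flat} holds, then the distribution of $F(U)$ is identified in $\M_+$. In particular, the data determine whether positivity holds.
\item[(c)] If Equation \ref{eq:flat} and positivity hold, then the joint distribution of $r_x(U)$ and $r_{x'}(U)$ is identified in $\M_+$, and so are the ATE and the oracle bounds. The possible values of $(\pb,\ph)$ are exactly the pairs $(b,b-\text{\upshape ATE})$ with $b$ between the oracle bounds.
\end{itemize}
\end{theorem}

The competing models in (b) and (c) are not required to have a complete proxy, to satisfy positivity, or to share the true model's $\rho$. Their confounders may be of any dimension.

\begin{proof}
The latent risk of $\one_zh-h^*$ is $F_z\bar h-\bar h^*$. Under completeness, $h^*$ can make it arbitrarily small in $L^2(U)$. So, (a) follows from the first inequality in Equation \ref{eq:key}.

For (b), fix $z_1,\dots,z_n$, and let $\Pi_0=1$ and $\Pi_j=F_{z_1}\cdots F_{z_j}$. Take $h_0=1$ and any $h_1,\dots,h_n$, and let $g_j=\one_{z_j}h_{j-1}-h_j$. In every model,
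\[
\Pi_j-\bar h_j=F_{z_j}(\Pi_{j-1}-\bar h_{j-1})+\bar g_j .
\]
Since $0\le F_{z_j}\le1$, induction and Equation \ref{eq:key} show that every model in $\M_\rho$ satisfies
\begin{equation}\label{eq:chain}
\big|E[\Pi_n(U)]-E[h_n(V)]\big|\le\sum_{j=1}^n\sqrt{Q(g_j)/\rho}.
\end{equation}
By Equation \ref{eq:flat}, we can choose $h_1,\dots,h_n$ one after the other so that each $Q(g_j)$ is at most $\epsilon^2$. The choice depends only on the observed distribution. Now, take two models that generate this distribution, one in $\M_{\rho_1}$ and one in $\M_{\rho_2}$. Their values of $E[\Pi_n(U)]$ differ by at most $n\epsilon(\rho_1^{-1/2}+\rho_2^{-1/2})$. As $\epsilon$ is arbitrary, the two models agree on all the moments of the bounded vector $F(U)$ and, thus, on its distribution.

Under positivity, $r_x$ and $r_{x'}$ are functions of $F$, which gives the first claim in (c). Equation \ref{eq:oracle} then confines $\pb$ to the same interval in all the models. Every point in it is attained by changing how $Y_x$ and $Y_{x'}$ are coupled given $U$. This alters neither the observed distribution nor the latent risks.
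\end{proof}

Under the conditions in (c), the essential infimum and supremum of $r_x(U)$ are identified too. Thus, the sensitivity parameters $m_x$ and $M_x$ become functions of the observed distribution.

\subsection{Categorical Proxies}

Let $V$ have $d\ge2$ levels. Let $w(u)\in\mathbb R^{4d}$ be the distribution of $(Z,V)$ given $U=u$. The observed distribution is the symmetric matrix
\[
P=E[w(U)w(\tilde U)^\top].
\]
With $\Sigma=E[w(U)w(U)^\top]$, Equation \ref{eq:rho} says that $P\succeq\rho\Sigma$, i.e. $P-\rho\Sigma$ is positive semidefinite. Then, $P$ is the Gram matrix of some vectors $\xi_{z,v}$. Equation \ref{eq:flat} says that each of them is in the span of the $d$ vectors $\sum_z\xi_{z,v}$. In other words, it is the condition that
\begin{equation}\label{eq:rank}
\operatorname{rank}P=\operatorname{rank}\big(p(v,\tilde v)\big)_{v,\tilde v}.
\end{equation}

This condition is not necessary for identification. To state the exact one, let $\W$ be the set of probability vectors in the column space of $P$ under which $Z$ and $V$ are independent. This set is known from the data. We say that $(a,a')\in[0,1]^2$ \emph{matches} $w$ if $a\,w(x)=w(x,y)$ and $a'w(x')=w(x',y)$. If $0<w(x)<1$, this just means that $a=w(y|x)$ and $a'=w(y|x')$.

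\begin{theorem}\label{thm:exact}
Let $P$ be generated by a model in $\M_+$, and let $\psi$ be a bounded measurable function on $[0,1]^2$.
\begin{itemize}
\item[(a)] A model that generates $P$ is in $\M_+$ if and only if $w(U)\in\W$ almost surely.
\item[(b)] $E[\psi(r_x,r_{x'})]$ is identified in $\M_+$ if there is a vector $c$ such that $\psi(a,a')=c^\top w$ whenever $w\in\W$ and $(a,a')$ matches $w$.
\item[(c)] The condition in (b) is also necessary if the true model satisfies $p(du,d\tilde u)\ge\epsilon\,p(du)p(d\tilde u)$ for some $\epsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
If $P\succeq\rho\Sigma$, then $g^\top w(U)=0$ almost surely for every $g$ in the kernel of $P$. So, $w(U)\in\W$. Conversely, if $w(U)\in\W$, then $\|w(U)\|\le1$ implies that $\Sigma$ is dominated by the orthogonal projection onto the column space of $P$. As $P$ is positive semidefinite, $P\succeq\rho\Sigma$ holds with $\rho$ equal to the smallest positive eigenvalue of $P$. This proves (a). Under the condition in (b), it follows that $E[\psi(r_x,r_{x'})]=c^\top E[w(U)]$, and $E[w(U)]$ is the observed distribution of $(Z,V)$.

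For (c), take $w^*\in\W$ and a matching pair $(a,a')$. The columns of $P$ lie in the span of the support of $w(U)$, which is the column space of $\Sigma$. Hence, the bounded function $\lambda(u)=w(u)^\top\Sigma^+w^*$ satisfies $E[\lambda(U)w(U)]=w^*$. Summing the entries gives $E[\lambda(U)]=1$. Add to the confounder a new level $u^*$ with distribution $w^*$ and risks $(a,a')$. Then, replace the distribution of $(U,\tilde U)$ with
\[
p(du,d\tilde u)-t\,\lambda(u)\lambda(\tilde u)\,p(du)p(d\tilde u)+t\,\delta_{(u^*,u^*)} .
\]
For small $t>0$, this is an exchangeable probability distribution. It generates $P-tw^*w^{*\top}+tw^*w^{*\top}=P$, and the new model is in $\M_+$ by (a). The value of $E[\psi(r_x,r_{x'})]$ has changed by
\[
t\{\psi(a,a')-c^\top w^*\},\qquad c=\Sigma^+E[w(U)\psi(r_x,r_{x'})].
\]
Since $c$ does not depend on $w^*$ or $(a,a')$, identification implies the condition in (b).
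\end{proof}

The next theorem says how many confounder levels a proxy can cope with. It refers to the true number of levels, which the analyst neither knows nor bounds. By \emph{generic mechanisms}, we mean all values of $p(z|u)$ and $p(v|u)$ outside a set of Lebesgue measure zero. The proof is in Appendix \ref{app:levels}.

\begin{theorem}\label{thm:levels}
Let the data be generated by a model in $\M_+$ with generic mechanisms, in which $U$ has $k$ levels of positive probability.
\begin{itemize}
\item[(a)] If $k\le3d-3$, or if $d=2$ and $k=4$, then the distribution of $w(U)$ is identified in $\M_+$, and the conclusions of Theorem \ref{thm:main}(c) hold.
\item[(b)] If $k\ge3d-1$ and $p(u,\tilde u)>0$ for all $u$ and $\tilde u$, then $p(y_x)$ is not identified in $\M_+$.
\item[(c)] If $d=2$, $k\ge5$ and $U=\tilde U$, then $p(y_x)$ is not identified, even in $\M_1$.
\end{itemize}
\end{theorem}

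Completeness requires $k\le d$. So, sibling pairs handle up to about three times as many levels as completeness allows. For a binary proxy, the limit is exactly four levels in both of the settings in (b) and (c).

\subsection{Example}\label{sec:example}

We revisit the example in \cite{Pena}, where $U$ is binary with $p(u)=0.9$, and
\begin{align*}
p(x|u)&=0.2, & p(v|u)&=0.8, & r_x(u)&=0.4, & r_{x'}(u)&=0.1,\\
p(x|u')&=0.6, & p(v|u')&=0.3, & r_x(u')&=0.6, & r_{x'}(u')&=0.3.
\end{align*}
There, an analyst who assumes that $U$ is binary concludes from the proxy that $\pb\in[0,0.45]$. This leaves open whether anyone benefits.

Suppose now that the individuals come in pairs, with any positive correlation between $U$ and $\tilde U$. Both ranks in Equation \ref{eq:rank} are then two. An analyst who assumes only familial confounding concludes from Theorem \ref{thm:main} that
\[
\text{ATE}=0.3,\qquad \pb\in[0.3,0.42],\qquad \ph\in[0,0.12].
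\]
She also learns that $m_x=0.4$, $M_x=0.6$, $m_{x'}=0.1$ and $M_{x'}=0.3$. Measuring $U$ would not narrow either interval.

\subsection{Confidence Intervals}

No finite sample can confirm that Equation \ref{eq:flat} holds exactly. However, the analyst does not need it confirmed, because our bounds remain valid when it fails. Suppose that she has $N$ independent pairs and specifies $\rho$. Fix $0<\alpha<1/2$. We call a confidence interval \emph{honest} if its coverage is at least $1-\alpha$ for every $N$ and every model in $\M_\rho$. The next theorem is proven in Appendix \ref{app:ci}.

\begin{theorem}\label{thm:ci}
Let $0<\rho\le1$, and let the true model be in $\M_\rho$.
\begin{itemize}
\item[(a)] There is an honest interval for $\pb$ whose endpoints converge in probability to the oracle bounds whenever Equation \ref{eq:flat} and positivity hold.
\item[(b)] Let $V$ be categorical. There is an honest interval for $p(y_x)$ whose length, whenever $\eta_x=0$, is $O_p(N^{-1/2})$ if $\rho=1$ and $O_p(N^{-1/4})$ if $\rho<1$.
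\item[(c)] Let $V$ be categorical, and let the true model be in $\M_{\rho_0}$ for some $\rho_0>\rho$. Suppose that its confounder has finitely many levels, that all the probabilities $p(u,\tilde u)$, $p(z|u)$ and $p(v|u)$ are positive, and that two levels differ in both $p(x|u)$ and $r_x(u)$. Then, there is $c>0$ such that every honest interval for $p(y_x)$ has length at least $cN^{-1/4}$ with probability at least $1/2-\alpha$, for all large $N$.
\end{itemize}
\end{theorem}

Note that $\eta_x=0$ if the proxy is complete and positivity holds, since the functions $p(x|U)\bar h(U)$ are then dense in $L^2(U)$. Both (b) and (c) apply to the example in Section \ref{sec:example} if the correlation between $U$ and $\tilde U$ lies strictly between $\rho$ and one. The rate $N^{-1/4}$ is then exact. So, letting siblings differ in their confounders preserves identification there, but it slows down honest inference.

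\section{Discussion}\label{sec:discussion}

We have shown that, under familial confounding, the adequacy of a proxy need not be assumed. Sibling pairs give valid bounds for any confounder, and they give the oracle bounds when completeness and positivity happen to hold. This extends the aim of \cite{Pena}, which is to rely on conditions that the data can verify, to the assumption that the confounder is binary.

Our design supplies several proxies, so identification is no surprise once completeness or the number of latent classes is \emph{assumed}. Results of that kind can be found in \cite{KurokiPearl,Miao,HuSchennach,Allman,Saha}, and \cite{Deaner} obtains the proxies from panel data. Our weight $h$ is the treatment bridge function of \cite{Deaner,Cui}. The bounds in \cite{Ghassami} dispense with completeness, but they assume that a nonnegative bridge function exists given $U$. A single proxy can identify causal effects if its error mechanism is known and complete \cite{Vollmer}, or if it is complete and the outcome is deterministic \cite{XuGretton}. All these works restrict the relation between the proxy and the confounder in every competing model, whereas ours does not. This matters because completeness is known to be untestable in related nonparametric problems \cite{Canay}. We are not aware of earlier proxy-based intervals that are valid without such a restriction and yet converge to the oracle's answer.

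Bounds of population effects from pairs or panels exist without proxies. Those in \cite{CFHN} treat the groups with no variation in the exposure by a worst-case argument. With a constant $h$, Equation \ref{eq:square} has the form of the pairwise bounds in \cite{LeeWeidner}, and optimizing the constant gives an inequality of the type used in capture--recapture studies \cite{Chao}. Twin concordance is used in \cite{Knaeble} to limit the variation of latent probabilities and thereby bound the ATE. The covariance argument in Theorem \ref{thm:risk}(a) is the one behind omitted variable bounds \cite{LongStory}. In our work, the proxy drives the observable residual down, in the best case to zero.

Two mathematical ideas should also be credited. That a vanishing square can determine all the higher moments underlies the theory of flat moment matrices \cite{CurtoFialkow}. It also appears in the result that four draws per group determine a finite mixture with linearly independent components \cite{VandermeulenScott}. Theorem \ref{thm:main} uses this idea with arbitrary confounders that the siblings share only in part. The use of the trisecant lemma in Theorem \ref{thm:levels}(a) comes from the study of tensor decompositions \cite{ChiantiniOttaviani}.

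Our assumptions have a cost. Equation \ref{eq:rho} implies that $Q(g)\ge0$ for all $g$, which can be tested, but the equation itself cannot be verified. It excludes latent risks that are entirely uncorrelated between siblings, and non-shared confounders are a known concern in sibling studies \cite{Frisell}. For a continuous confounder with a complete proxy, it requires one $\rho$ to work for all the functions of $U$. This holds if the confounder is shared with a fixed positive probability, but not for a nondegenerate bivariate normal pair. We also exclude effects of one sibling on the other. Measured covariates that both siblings have in common can be handled by stratification.

Some questions remain open. We have proven the bounds in Section \ref{sec:SA} to be sharp only when they are exact or in the setting of Theorem \ref{thm:risk}(c). For $d\ge3$, Theorem \ref{thm:levels} leaves the case $k=3d-2$ to the criterion in Theorem \ref{thm:exact}, and it does not locate the threshold when $U=\tilde U$.

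\appendix

\section{Proof of Theorem \ref{thm:risk}(c)}\label{app:sharp}

Let $S=V$ if $X=x$, and $S=*$ otherwise. Let $s(u)$ be the distribution of $S$ given $U=u$, a vector with at most four entries. As $\rho=1$, we have that $s(U)=s(\tilde U)$ almost surely. Define
\[
A_y=E[r_x\,ss^\top],\qquad A_{y'}=E[(1-r_x)\,ss^\top].
\]
The row $v$ of $A_y$ lists the probabilities $p(x,y,v,\tilde S=\cdot)$, and likewise for $A_{y'}$. Moreover, $A_y+A_{y'}$ is the distribution of $(S,\tilde S)$. Thus, the distribution of the recorded data is unchanged if we move mass between the $(*,*)$ entries of the two matrices. The entries of $A_y$ add up to $p(y_x)$.

Take $\theta\in[K_y,1-K_{y'}]$, and move mass so that the entries of $A_y$ add up to $\theta$. Every function of $S$ has the form $t-\one_xh$ for a constant $t$. On this function, the quadratic form of the new $A_y$ equals
\[
t^2\theta-2t\,b^\top h+h^\top Gh,
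\]
with $b$ and $G$ as in Section \ref{sec:SA}. This is nonnegative for $t\ne0$, because $\theta\ge K_y=\sup_h(2b^\top h-h^\top Gh)$, and for $t=0$ by continuity. So, the new $A_y$ is positive semidefinite. In particular, its $(*,*)$ entry is nonnegative, like the others. The same holds for the new $A_{y'}$, because $1-\theta\ge K_{y'}$.

A positive semidefinite matrix of order at most four with nonnegative entries is a finite sum of matrices $qq^\top$ with $q\ge0$ \cite{MaxfieldMinc}. Hence, each of the two new matrices can be written as $\sum_i\beta_is_is_i^\top$, with $\beta_i>0$ and probability vectors $s_i$. Create one level of a shared confounder for each term. Give it probability $\beta_i$, propensity $1-s_i(*)$, and proxy distribution proportional to $(s_i(v))_v$, or arbitrary if this vector is zero. Let $r_x=1$ for the terms of $A_y$ and $r_x=0$ for those of $A_{y'}$, and let $r_{x'}$ be arbitrary. This model is in $\M_1$, reproduces the recorded data, and has $p(y_x)=\theta$. \qed

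\section{Proof of Theorem \ref{thm:levels}}\label{app:levels}

Write $w_u=F_u\otimes\pi_u$ for $u=1,\dots,k$, where $F_u$ and $\pi_u$ are the distributions of $Z$ and $V$ at level $u$. Generically, all their entries are positive. By Theorem \ref{thm:exact}(a), the column space of $P$ is the span of $w_1,\dots,w_k$.

\emph{Part (a).} We use the trisecant lemma \cite[Proposition 2.6]{ChiantiniCiliberto}: If an irreducible complex projective variety lies in no hyperplane and has codimension at least $k$, then the span of $k$ general points of it meets it only in those points. The $4\times d$ matrices of rank one form such a variety, with dimension $d+2$ in a projective space of dimension $4d-1$. Its codimension is $3d-3$, and the positive product distributions are Zariski dense in it. Hence, $\W=\{w_1,\dots,w_k\}$ generically if $k\le3d-3$.

If $d=2$ and $k=4$, then generically the $F_u$ are linearly independent and the $\pi_u$ are distinct. The rank of $\sum_u\lambda_uF_u\pi_u^\top$ is then the dimension of the span of the vectors $\lambda_u\pi_u$. This equals one only if exactly one $\lambda_u$ is nonzero. So, $\W=\{w_1,\dots,w_4\}$ again.

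By Theorem \ref{thm:exact}(a), every model in $\M_+$ that generates $P$ has $w(U)\in\{w_1,\dots,w_k\}$. These vectors are generically linearly independent, so the observed $E[w(U)]$ determines their probabilities. The remaining claims follow as in the proof of Theorem \ref{thm:main}(c).

\emph{Part (b).} Let $T$ be the set of positive $4\times d$ matrices of rank one, a manifold of dimension $d+3$. For $w\in T$ with sum of entries $|w|$, let
\[
\Phi(w)=|w|\,\frac{w(x,y)}{w(x)},\qquad\Gamma(w)=(w,\Phi(w))\in\mathbb R^{4d+1}.
\]
The set $T$ spans $\mathbb R^{4d}$, and $\Phi$ is not the restriction of a linear function. Hence, $\Gamma(T)$ spans $\mathbb R^{4d+1}$. As $\Gamma$ is homogeneous, so does the image of the probability vectors in $T$. Consider the map
\[
(w,\lambda_2,\dots,\lambda_k)\mapsto\Gamma(w)-\sum_{u\ge2}\lambda_u\Gamma(w_u).
\]
The range of its derivative at $(w_1,0,\dots,0)$ is spanned by a tangent space of dimension $d+3$ and by $\Gamma(w_2),\dots,\Gamma(w_k)$. We can choose $w_2,w_3,\dots$ so that each adds a dimension until the space is filled, which happens because $d+3+k-1\ge4d+1$. The minors of the derivative are rational functions of the mechanisms. So, the derivative is surjective generically.

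Then, the map attains $\Gamma(w_1)+(0,t)$ for some $t\ne0$. That is, there are $w\in T$ and $\lambda_2,\dots,\lambda_k$ such that
\[
w=w_1+\sum_{u\ge2}\lambda_uw_u,\qquad\Phi(w)=\Phi(w_1)+\sum_{u\ge2}\lambda_u\Phi(w_u)+t.
\]
The first equation shows that $w/|w|\in\W$. The second one shows that no linear function agrees with $w(y|x)$ on $\W$. Theorem \ref{thm:exact}(c) with $\psi(a,a')=a$ completes the proof.

\emph{Part (c).} We change only the first five levels. Write $\pi_u=(t_u,1-t_u)$. Generically, the $t_u$ are distinct, and there is a unique relation $\sum_{u=1}^5c_uF_u=0$ with $c_5=1$, in which no $c_u$ is zero. Let
\[
C(t)=\sum_{u=1}^5c_uF_u\prod_{j\ne u}(t-t_j),
\]
and let $\sigma(t)$ be the sum of its four entries. The relation cancels the term in $t^4$, so $C$ has degree at most three. Moreover, $C(t_u)=\sigma(t_u)F_u$ with $\sigma(t_u)\ne0$.

For $s_u$ near $t_u$ and $\beta_u$ near $p(u)/\sigma(t_u)^2$, give level $u$ the probability $\beta_u\sigma(s_u)^2$ and the mechanisms $C(s_u)/\sigma(s_u)$ and $(s_u,1-s_u)$. All these are positive. The five levels contribute $\sum_u\beta_uB(s_u)B(s_u)^\top$ to $P$ and $\sum_u\beta_u\varphi(s_u)$ to $p(y_x)$, where
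\[
B(t)=C(t)\otimes(t,1-t),\qquad\varphi(t)=\frac{\sigma(t)^2\,C_{x,y}(t)}{C_{x,y}(t)+C_{x,y'}(t)}.
\]
Since $BB^\top$ has degree at most eight, the contribution to $P$ depends only on the moments $\sum_u\beta_us_u^j$ with $0\le j\le8$. The ten moments with $0\le j\le9$ are local coordinates for $(\beta_u,s_u)_{u\le5}$, because their Jacobian is a confluent Vandermonde matrix with rescaled columns. So, we can vary the last moment and keep the others fixed. This preserves $P$ and, thus, the total probability.

The derivative of $p(y_x)$ along this path is the coefficient of $t^9$ in the polynomial of degree at most nine that matches $\varphi$ and $\varphi'$ at $t_1,\dots,t_5$. This coefficient is the divided difference $\varphi[t_1,t_1,\dots,t_5,t_5]$, a rational function of the mechanisms. It remains to show that it is not identically zero. To this end, we may evaluate it at vectors $F_u$ that add up to one but have negative entries.

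Take distinct nonzero $t_u$, and let $F_u=C^\circ(t_u)/(1+t_u^2)$ with
\[
C^\circ(t)=(1,\;t-1,\;t^3,\;1-t+t^2-t^3),
\]
where the first two entries correspond to $(x,y)$ and $(x,y')$. The entries of $C^\circ$ are a basis of the cubic polynomials, so any four of the $F_u$ are linearly independent. By Lagrange interpolation, $c_u$ is proportional to $(1+t_u^2)/\prod_{j\ne u}(t_u-t_j)$, and $C$ is a nonzero multiple of $C^\circ$. Then, $\varphi$ is a nonzero multiple of $1/t+2t+t^3$, whose divided difference is $-1/\prod_ut_u^2\ne0$. \qed

\section{Proof of Theorem \ref{thm:ci}}\label{app:ci}

\emph{Part (a).} Let $\psi:[0,1]^2\to[0,1]$ be continuous. We construct a lower confidence limit for $E[\psi(r_x,r_{x'})]$. For a distribution $f$ of $Z$ and an integer $n\ge1$, let
\[
\psi_n(f)=\psi\big(f(y|x),f(y|x')\big)\min\{1,nf(x)f(x')\},
\]
with $\psi_n(f)=0$ if $f(x)f(x')=0$. This function is continuous on the simplex, and $\psi_n(F(U))\le\psi(r_x(U),r_{x'}(U))$ in every model.

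Let $\mathcal H$ consist of the simple functions with rational values over a countable algebra that generates the Borel sets of the proxy's space. This countable class is dense in $L^2(V)$ for every distribution of $V$. Take a polynomial $q$ with rational coefficients such that $q\le\psi_n$ on the simplex for some $n$. For each monomial of $q$, take functions $h_1,h_2,\ldots$ in $\mathcal H$ and apply Equation \ref{eq:chain}. This gives a lower bound of $E[q(F(U))]$ and, thus, of $E[\psi(r_x,r_{x'})]$ that is valid throughout $\M_\rho$. The bound is a continuous function of finitely many means of known bounded functions of the data. There are countably many such bounds, say $\ell_1,\ell_2,\dots$

Suppose that Equation \ref{eq:flat} and positivity hold. The seminorm $\sqrt{Q}$ is dominated by the $L^2$ norm, so the infimum in Equation \ref{eq:flat} can be restricted to $\mathcal H$. The error terms in Equation \ref{eq:chain} can therefore be made arbitrarily small. By the Weierstrass approximation theorem and monotone convergence in $n$, it follows that $\sup_i\ell_i=E[\psi(r_x,r_{x'})]$.

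In every model in $\M_\rho$, Hoeffding's inequality gives a lower confidence limit $\hat\ell_i$ for $\ell_i$ that fails with probability at most $\alpha2^{-i-1}/N$, and that converges to $\ell_i$ in probability. Then, $\max_{i\le N}\hat\ell_i$ exceeds $E[\psi(r_x,r_{x'})]$ with probability at most $\alpha/(2N)$. By the previous paragraph, it converges in probability to this value under Equation \ref{eq:flat} and positivity.

Use this limit with $\psi(a,a')=\max\{0,a-a'\}$ as the lower endpoint. Use one minus the limit with $\psi(a,a')=1-\min\{a,1-a'\}$ as the upper endpoint. Equation \ref{eq:oracle} holds in every model, so the interval is honest.

\emph{Part (b).} Let $\hat P$ be the empirical version of $P$. Consider the models in $\M_\rho$ whose matrix $P^*$ is within $\sqrt{\log(32d^2/\alpha)/(2N)}$ of $\hat P$ in every entry. Report the smallest interval that contains their values of $p(y_x)$. It is honest by Hoeffding's inequality. For all these models, the entries of $P^*-P$ are bounded in absolute value by a common $\Delta=O_p(N^{-1/2})$.

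If $\eta_x=0$, then $Q(1-\one_xh)=0$ for some $h$, as a nonnegative quadratic function attains its infimum in finite dimension. Fix this $h$. If $\rho=1$, then Equation \ref{eq:square} and its analogue for $y'$ bound $p(y_x)$ between two affine functions of $P^*$, which coincide at $P^*=P$. So, the length is $O(\Delta)$. For any $\rho$, Equations \ref{eq:bias} and \ref{eq:key} give
\[
|p(y_x)-E[\one_{x,y}h(V)]|\le\sqrt{Q(1-\one_xh)/\rho}.
\]
Both $E[\one_{x,y}h(V)]$ and $Q(1-\one_xh)$ are linear in $P^*$, and the latter vanishes at $P$. So, the length is $O(\sqrt\Delta)$.

\emph{Part (c).} We construct a model in $\M_\rho$ that moves $p(y_x)$ by order $\delta$, but moves $P$ only by order $\delta^2$. We use the notation in Appendix \ref{app:levels}, with $p_u=p(u)$ and $e_u=p(x|u)$. Let 1 and 2 be the two levels in the statement.

First, we perturb the mechanisms. For small $\delta>0$, replace $F_1$ with $(1-\delta)F_1+\delta F_2$, and $p_1$ with $p_1/(1-\delta)$. Also, change $p_2$ and $\pi_2$ so that their product becomes $p_2\pi_2-p_1\pi_1\delta/(1-\delta)$. All the probabilities remain positive and change by $O(\delta)$. The distribution $\sum_up_uF_u\otimes\pi_u$ of one individual is unchanged. A direct calculation shows that $\sum_up_ur_x(u)$ changes by
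\begin{equation}\label{eq:shift}
\frac{p_1\,\delta\,\{r_x(2)-r_x(1)\}(e_2-e_1)}{(1-\delta)e_1+\delta e_2}.
\end{equation}

Second, we hide the perturbation. As $p(u,\tilde u)\ge\epsilon p_up_{\tilde u}$ for some $\epsilon>0$, we can regard a fraction $\epsilon$ of the pairs as drawing their confounders independently. Let these pairs draw from the perturbed levels instead. The resulting model $A$ still generates $P$, and its $p(y_x)$ has moved by $\epsilon$ times the amount in Equation \ref{eq:shift}. Choose $\gamma>0$ with $(1+\gamma)^2\rho\le\rho_0$. For small $\delta$, each perturbed $p_u$ is at most $1+\gamma$ times the original. Together with $(s+t)^2\le(1+\gamma)s^2+(1+1/\gamma)t^2$, this gives
\[
\rho\Sigma_A\preceq(1+\gamma)^2\rho\Sigma+C_1\delta^2I\preceq P+C_1\delta^2I
\]
for a constant $C_1$.

Third, we restore Equation \ref{eq:rho}. Fix a model $B$ with $U=\tilde U$ whose vectors $w(u)$ span $\mathbb R^{4d}$. Then, $P_B=\Sigma_B\succeq\beta I$ for some $\beta>0$. Draw a fraction $s=C_1\delta^2/\{(1-\rho)\beta\}$ of the pairs from $B$, and the rest from $A$. The mixture satisfies
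\[
P_\delta-\rho\Sigma_\delta=(1-s)(P-\rho\Sigma_A)+s(1-\rho)\Sigma_B\succeq0,
\]
so it is in $\M_\rho$. For small $\delta$, its $p(y_x)$ differs from the true one by at least $C_2\delta$, with $C_2>0$. Moreover, $P_\delta-P=s(P_B-P)=O(\delta^2)$.

All the entries of $P$ are positive, so the chi-square divergence of $P_\delta$ from $P$ is at most $C_3\delta^4$. Take $\delta=c_0N^{-1/4}$. The total variation distance between the two distributions of the sample is then at most $\frac12\sqrt{\exp(C_3c_0^4)-1}$, which is below $1/2-\alpha$ for small $c_0$. Under the true model, an honest interval therefore contains both values of $p(y_x)$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. Its length is then at least $C_2c_0N^{-1/4}$. \qed

\end{document}
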